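# Deciding Memory Safety beyond Forests: Two Classes of Single-Pass Programs on Shared and Cyclic Heaps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memory safety is known to be decidable for single-pass programs whose input is a forest. We give two decision procedures for heaps with unbounded sharing, cycles and tree-width. Our specifications describe any number of forests laid over the same nodes, together with cross pointers. A program is *single-pass* if it loads a pointer cell only on its first access to that cell, apart from rereading values it still holds. It may revisit nodes freely.

First, memory safety is decidable for *open* specifications, which permit but never force sharing, and single-pass programs that have finite tags, one ordered key per node and no worklist emptiness test. Second, for all our specifications, it is Ackermann-complete for single-pass programs that use no keys and keep boundedly many explored pieces of each forest disconnected from the roots. These programs may test one worklist for emptiness, they include mark-and-sweep collection, and we also decide shape postconditions for them. Membership in both classes is decidable.

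Neither procedure needs the alias-awareness condition of Mathur et al. (POPL 2020). We also show that this condition, together with coherence, does not make assertion checking decidable, contrary to a theorem of that paper.

## 1 Introduction

An automatic verifier must establish that a program is correct on all inputs without being given loop invariants. Few classes of heap-manipulating programs allow this to be done exactly. Mathur et al. [2020] identified one: memory safety is decidable for programs that make a single pass over disjoint lists and trees. In a forest, different access paths lead to different nodes. The verifier therefore knows, at every store, which variables are affected. They call this property *alias awareness*, and they ask for classes of heaps beyond forests on which verification remains decidable.

Many ordinary heaps are far from being forests. An object may sit in a search tree, on a queue and on an allocation list at once. A garbage collector receives an arbitrary graph. On such heaps a load may return any node seen before, including one that was modified or freed long ago. These heaps also have unbounded tree-width, which rules out the usual encodings into tree automata.

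*In this paper we give two exact decision procedures for single-pass programs on such heaps, without assuming that aliasing is known.*

### 1.1 Restricting Cells instead of Nodes

In a forest, visiting each node once is the same as following each pointer once. With sharing the two notions differ, and we adopt the second. A program may reach a node through many pointers and update its tag each time. It may not load a pointer cell again after losing track of it.

This condition concerns the actual heap. The earlier conditions concern the terms that a program computes, and a program may compute only new terms while running around a cycle. We use this observation to show that assertion checking for coherent alias-aware programs is undecidable, contrary to Theorem 3 of Mathur et al. [2020]. The counterexample does not affect their result on forests.

### 1.2 Two Decision Procedures

Our specifications assign kinds to nodes, constrain targets and in-degrees, and declare sets of fields to be forests. An *open* specification imposes only upper bounds on in-degrees and allows every partial heap to be completed with fresh nodes. For example, it can say that each of several fields forms disjoint acyclic lists. Our first procedure handles open specifications and programs that enter the forests anywhere and compare ordered keys. It does not allow a worklist emptiness test.

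A general specification can also say that two lists contain *the same* nodes. Our second procedure handles all specifications, one worklist with an emptiness test, and shape postconditions. It excludes keys, and it requires programs to be *grounded*: only boundedly many explored pieces of a forest are disconnected from the roots at any time.

**Technical Challenges.** Treating the nodes that no variable points to as tokens of a Petri net is a familiar idea. It forgets which nodes are ancestors of which, and so it admits spurious heaps whose "forests" have cycles. Ancestry among unboundedly many tokens is itself a graph, with one family of edges per forest. We deal with it in two ways. For open specifications, we prove that ancestry graphs are well-quasi-ordered by an embedding under which the larger structure has *fewer* edges on the image. For grounded programs, we show that acyclicity can be certified exactly by holding boundedly many extra nodes and comparing their ages.

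In summary, we contribute:

- An undecidability proof for coherent alias-aware programs, and a notion of single pass for shared heaps (Section 3).
- Decidability of memory safety for single-pass programs without emptiness tests on open specifications (Section 4).
- Decidability of memory safety and shape postconditions for grounded single-pass programs without keys on all specifications (Section 5).
- A matching Ackermann lower bound for memory safety in the second class, and a proof that adding keys to that class makes it undecidable (Section 6).

## 2 Preliminaries

### 2.1 Programs and Executions

Fix finite sets $V$ of variables, $F$ of pointer fields and $T$ of tags. Some tags are designated *pending*. A *heap* is a finite set of nodes. Each node has a tag, a rational key and, for each field, a *cell* containing a node or nil.

A program is a finite control-flow graph with an entry and an exit. Its edges carry statements of the following forms.

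```
x := y      x := nil    x := *        alloc(x)    free(x)
x := y.f    y.f := x    x.tag := t    x.key := y.key    assume(cond)
```

A condition compares two variables or a variable with nil, tests a tag, compares two keys by $<$ or $=$, or is the test `empty`. The test `empty` holds if no allocated node has a pending tag. The statement `x := *` chooses any allocated node. It serves to select inputs and to take an element from a worklist, which is represented by the pending nodes.

Initially all nodes are allocated, none is pending, and all variables are nil. The statement `alloc` creates a node never used before, with nil cells, a fixed non-pending tag and an arbitrary key. A statement is *unsafe* if it frees or accesses a cell, tag or key through a variable that is nil or points to a freed node. An *execution* is a finite sequence of safe steps from an initial state.

### 2.2 Heap Specifications and Memory Safety

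**Definition 1 (Specification).** A specification $\varphi$ has a finite set of *kinds*. A heap satisfies $\varphi$ if its nodes can be assigned kinds that meet the following constraints.

1. The kind of a node determines its initial tag. For each kind $\kappa$ and field $f$, the $f$-cells of $\kappa$-nodes have targets in a given set $\mathrm{Tgt}(\kappa,f)$, which consists of kinds and possibly nil.
2. For each $\kappa$ and $f$, the number of $f$-cells pointing to a $\kappa$-node lies in a given interval, which may be unbounded.
3. For each $\kappa$, the number of $\kappa$-nodes lies in a given interval.
4. Given disjoint sets of fields $F_1,\dots,F_k$ are forests.

In (4), each $F_i$ is either a set of child pointers or a single parent pointer. A non-nil $F_i$-cell is a *link* of forest $i$. We write $u\to v$ for a link with child $u$ and parent $v$, whichever way the pointer goes. The constraint is that every node is the child of at most one link of forest $i$ and that these links form no cycle.

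**Definition 2 (Open Specification).** A specification is *open* if the intervals in (2) start at $0$, those in (3) are $[0,\infty)$, and the kinds can be linearly ordered as follows. Every $\mathrm{Tgt}(\kappa,f)$ contains nil or contains a kind smaller than $\kappa$ that admits one incoming $f$-pointer.

The last requirement plays the role of the base case of an inductive data type.

**Example 1.** Open specifications describe all finite graphs over $F$, or $k$ forests over common nodes with arbitrary further pointers. A specification that is not open can require one sentinel with no incoming pointers, and exactly one incoming `next1` and one incoming `next2` pointer at every other node. If both fields are forests, it describes two lists through the same nodes. One list can wind through the rows of a grid and the other through its columns, so the tree-width is unbounded.

A program is *memory safe* for $\varphi$ if no execution on a heap satisfying $\varphi$ reaches a state in which an outgoing statement is unsafe. Assertions can be encoded by dereferencing nil.

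## 3 Defining Single-Pass Programs on Shared Heaps

We first explain why the existing conditions do not suffice beyond forests. We then define our class and describe how its executions explore the heap.

### 3.1 Alias Awareness Is Not Enough

This subsection uses the language and semantics of Mathur et al. [2020]. There, initial nodes cannot point to nodes that `alloc` will return. Each variable holds a term, and loading an unwritten field $h$ of a term $t$ yields $h(t)$. (We follow their prose here, since their displayed equation for field terms omits assignments to variables.) Terms are compared modulo the congruence generated by the equalities assumed so far.

An execution is *coherent* if it never recomputes a term that is no longer held and, whenever it assumes $x=y$, all computed superterms of either side are still held. It is *alias-aware* if, at every store through $x$, each location variable either equals $x$ on all heaps on which the execution so far is feasible or differs from $x$ on all of them.

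**Theorem 1.** *In this semantics, assertion checking is undecidable for programs all of whose executions are coherent and alias-aware.*

*Proof.* Consider a deterministic machine with a circular tape that, in each step, reads a cell, overwrites it and moves one cell forward. It is undecidable whether such a machine accepts the tape $\vdash\Box^n$ for some $n$, because it can simulate a Turing machine within $n$ cells and reject on overflow.

The program first allocates a node $z_a$ for every tape symbol and every state $a$. One further variable holds the node of the current state. To write $a$ and move, the program executes

```
w := x;  x.val := z_a;  x := x.next
```

To read, it executes `w := x.val` and compares $w$ with the $z_a$ in turn. It writes $\vdash$, and then reads and writes $\Box$ for as long as all comparisons fail. If the first success is with $z_\vdash$, it simulates the machine and fails an assertion on acceptance. Otherwise it stops.

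No initial cell contains a $z_a$, so a comparison succeeds exactly at a node already written. The simulation therefore starts exactly when the `next` pointers form a cycle through the initial $x$, and this cycle can have any length. Hence the assertion can fail if and only if the machine accepts for some $n$.

At each store, $w$ equals $x$. All other variables hold nodes returned by `alloc`, whereas $x$ holds an initial node. So all executions are alias-aware.

Let $\hat x$ be the initial term of $x$. The loaded terms are $\mathit{next}^j(\hat x)$ and $\mathit{val}(\mathit{next}^j(\hat x))$, each loaded once. Assumed equalities involve only the terms of the $z_a$ and $\mathit{val}$-terms already loaded. Thus no loaded term is congruent to an earlier one. A computed superterm of a compared term is congruent to the term of $w$ or of some $z_a$, and these are held. So all executions are coherent. ∎

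Alias awareness constrains the variables at the time of a store. It says nothing about a later load whose address has not yet been computed.

### 3.2 Single-Pass Executions and Programs

A node is *held* if some variable points to it. We regard nil as always held.

**Definition 3 (Single Pass).** A load is *fresh* if its cell has not been loaded or stored before. Otherwise it is *cached* if the owner and the content of the cell have both been held ever since the last access to the cell. An execution is *single-pass* if all its loads are fresh or cached. A program is single-pass for $\varphi$ if all its executions on heaps satisfying $\varphi$ are.

Stores and accesses to tags and keys are unrestricted. A cached load copies a value that is already held. The set of cached cells and their contents can be described in terms of variables, so we keep this *cache* in the finite control.

**Example 2 (Mark and Sweep).** Let `next` be a list through all nodes, starting at a sentinel `h`. Let `left` and `right` form an arbitrary graph on the other nodes, which are white and include the root `r`. Gray is the only pending tag.

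```
r.tag := gray
repeat any number of times:
    x := *;  assume(x.tag = gray)
    for f in {left, right}:
        y := x.f
        if y != nil and y.tag = white then y.tag := gray
    x.tag := black
assume(empty)
p := h;  x := h.next
while x != nil:
    y := x.next
    if x.tag = white then { p.next := y; free(x) } else p := x
    x := y
```

A node may be reached unboundedly often, yet every load is fresh.

### 3.3 Exploring the Heap Lazily

We choose the initial heap while the program runs. A node is *discovered* when it is first held. A fresh load from an initial node *reveals* the initial content of a cell. The cells of a node created by `alloc` count as revealed from the start.

The *record* of a discovered node consists of:

- its kind, or the fact that it was created by `alloc`;
- its tag, and whether it has been freed;
- which of its cells have been accessed, and which have been revealed;
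- for each field, the number of revealed cells that initially point to it, counted up to one more than the largest constant in $\varphi$;
- for each forest, whether it is *attached*, meaning that the link to its parent has been revealed.

There are finitely many records. A *lazy run* executes the program on the discovered nodes only, using fresh and cached loads. The statement `x := *` selects an allocated discovered node or discovers a new one, guessing its kind and key. Revealing a cell selects nil, a discovered initial node (possibly freed), or a new node. This choice must respect (1) and the upper bounds in (2). If it reveals a link, the child must be unattached and the link must close no cycle in its forest. Only the last condition depends on more than records.

**Lemma 2.** *For open $\varphi$, the lazy runs are exactly the single-pass executions on heaps satisfying $\varphi$, restricted to the nodes they discover and the cells they access.*

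*Proof.* Such an execution makes choices that meet all the conditions above. Conversely, take the initial nodes and revealed cells of a lazy run. Fill each unrevealed cell with nil or with a fresh node of a smaller kind, as Definition 2 allows, and repeat for the fresh nodes. This terminates. It adds no pointer into an old node and creates no cycle. The resulting heap satisfies $\varphi$, and the run is an execution on it. ∎

## 4 Memory Safety for Open Specifications

Our first main result places no restriction on where a program enters a forest. For instance, it may follow cross pointers into the middle of a tree and start a search from each target, marking nodes until it meets a marked one.

**Theorem 3.** *Given an open specification $\varphi$ and a program $P$ without the test `empty`, it is decidable whether $P$ is single-pass for $\varphi$ and, if so, whether it is memory safe.*

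We represent states of lazy runs by diagrams, prove that diagrams are well-quasi-ordered, and show that the order is a simulation.

### 4.1 A Well-Quasi-Order on Diagrams

Fix a finite set of labels. A *diagram* is a finite set of labelled *points* with a total preorder and $k$ partial functions $g_1,\dots,g_k$ that have no fixed points. We call the classes of the preorder *levels*, and we call a fact $g_i(x)=z$ an *arrow*.

**Definition 4.** We write $A\sqsubseteq B$ if there is an injection $h:A\to B$ that preserves labels, preserves and reflects the preorder, and satisfies
$$g_i^B(h(x))=h(z)\ \Longrightarrow\ g_i^A(x)=z \qquad\text{for all } x,z\in A \text{ and all } i.$$

This is a decidable quasi-order. The direction of the implication matters. If arrows had to be preserved, cycles of different lengths would form an infinite antichain.

**Lemma 4.** *Every infinite sequence of diagrams contains a diagram $A$ and a later diagram $B$ with $A\sqsubseteq B$.*

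Each point has at most $k$ outgoing arrows, so a random choice among many similar points avoids unwanted arrows. Points of which there are few copies must be treated individually. Arrows into these points then distinguish the remaining points, which may create further rare points. We must show that this process stops.

*Proof.* We repeatedly pass to subsequences while building a finite set $N$ of *names*. Each name denotes one point in every diagram of the current subsequence.

*Patterns and templates.* A *pattern* over a set $X$ of names is a label together with a partial map from $\{1,\dots,k\}$ to $X$. A point *fits* the pattern if it has this label and these arrows. It fits *exactly* if it has no further arrow into $X$. An *extension* of a pattern prescribes one more arrow into $X$.

A *template* consists of a finite set $D$ of local names, a pattern over $N\cup D$ for each member of $D$, and a finite set $\Phi$ of patterns over $N\cup D$. A level *fits* the template if $D$ can be interpreted by distinct points of the level that fit their patterns, so that each remaining point fits a pattern in $\Phi$. It fits *$M$-exactly* if, in some such interpretation, the points of $D$ fit exactly and each pattern in $\Phi$ is fitted exactly by at least $M$ remaining points.

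*Zones.* We divide the levels of each diagram into the same finite sequence of consecutive zones, of two sorts.

- A *narrow* zone is one level. It has a set $\Phi$ of patterns over $N$, and each of its unnamed points fits one of them.
- A *wide* zone is a possibly empty run of levels without named points. It has a finite set of templates, and each of its levels fits one of them.

The labels and zones of the named points, and the arrows among them, are the same in all diagrams. Initially $N=\varnothing$ and there is one wide zone. Its only template has $D=\varnothing$ and one pattern without arrows for each label.

A narrow zone is *$M$-full* in a diagram if each of its patterns is fitted exactly by at least $M$ of its unnamed points. A wide zone is *$M$-full* if it can be cut into $M$ consecutive blocks, each containing for every template a level that fits it $M$-exactly.

*Refinement.* Suppose that, for some $M$, some zone fails to be $M$-full in infinitely many diagrams. Keep only those diagrams.

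If the zone is narrow, some pattern $\pi$ has fewer than $M$ exact fits. Replace $\pi$ by its extensions, and then name those exact fits.

If the zone is wide, scan it from the left, closing a block as soon as it contains the required levels. Fewer than $M$ blocks are closed. Make the last level of each closed block a narrow zone, with one pattern without arrows for each label. At most $M$ runs remain. For each run there is a template $S$ that none of its levels fits $M$-exactly. Make the run a wide zone in which $S$ is replaced by all templates obtained in one of two ways:

1. extend the pattern of one member of $D$;
2. choose $\pi\in\Phi$, replace it by its extensions, and add fewer than $M$ new local names with pattern $\pi$.

A level that fits $S$, but not $M$-exactly, fits one of these templates. There are finitely many possible outcomes of the refinement, so we can pass to a subsequence on which the outcome is the same.

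*Termination.* The weight of a pattern is the number of indices for which it prescribes no arrow. The weight of a set is the multiset of the weights of its members, under the multiset order. The weight of a template is the lexicographic pair consisting of the weight of $\Phi$ and the sum of the weights of the patterns of $D$. A zone has the weight of its set of patterns or templates, and narrow zones are lighter than wide ones. This order is well-founded, and enlarging $N$ changes no weight.

Each refinement replaces one zone by finitely many lighter zones, so the process stops. Then, for every $M$, all zones are $M$-full in all but finitely many diagrams.

*Embedding.* Let $A$ be the first remaining diagram, which we may assume nonempty. Choose $M>k|A|^2$ and a later diagram $B$ in which all zones are $M|A|$-full. We define $h$ at random, mapping named points to their namesakes.

For each level of $A$ in a wide zone, fix a template that it fits and an interpretation of the local names. Reserve $M$ blocks of the corresponding zone of $B$, using successive groups of blocks for successive levels. Choose one of these blocks uniformly, and take in it a level that fits the template $M|A|$-exactly. Map local names to local names.

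For every other point $x$ of $A$, fix a pattern of its template or narrow zone that it fits. Reserve $M$ exact fits in the corresponding level of $B$, disjointly for different $x$, and choose $h(x)$ uniformly among them. The resulting map is injective and respects labels and the preorder.

Let $x\ne z$ be points of $A$. Suppose first that $z$ is named, or is a local name in the level of $x$. Then an arrow from $h(x)$ to $h(z)$ either joins two named points or is prescribed by the pattern of $x$. In both cases it is present in $A$.

Otherwise, conditioned on $h(x)$, the point $h(z)$ takes any given value with probability at most $1/M$. So $g_i^B(h(x))=h(z)$ has probability at most $1/M$. There are at most $k|A|^2<M$ such events, and some choice of $h$ avoids them all. It witnesses $A\sqsubseteq B$. ∎

### 4.2 Formal Description of the Construction

**States.** A configuration consists of a control state and a diagram. The control state gives the program location, the set of non-nil variables and the cache. The points are the discovered nodes, ordered by their keys. The label of a point gives its record and the variables that point to it.

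If $x$ is attached in forest $i$, then $g_i(x)$ is its highest ancestor along revealed links. So arrows of index $i$ lead from attached to unattached nodes. We also admit configurations in which some of these arrows are missing, so that deleting a node that is not held always gives a configuration. We compare configurations with the same control state by $\sqsubseteq$.

**Initial State.** The program is at its entry and the diagram is empty.

**Transitions.** These are the steps of lazy runs. A new node joins an existing level or forms a new level at any position. Since the rationals are dense and have no endpoints, this represents keys exactly.

A link $u\to v$ of forest $i$, with $u$ unattached, may be revealed only if
$$v\ne u \quad\text{and}\quad g_i(v)\ne u. \tag{$*$}$$
Let $t=v$ if $v$ is unattached, and $t=g_i(v)$ otherwise. We then set $g_i(x)=t$ for $x=u$ and for all $x$ with $g_i(x)=u$. If $t$ is undefined, these values are undefined. In reachable configurations, $(*)$ says exactly that the link closes no cycle.

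**Lemma 5.**

1. *If $A\sqsubseteq B$ and $A$ steps to $A'$, then $B$ steps to some $B'\sqsupseteq A'$.*
2. *If $A$ has a successor above $C$, then so does some $A_0\sqsubseteq A$ with at most $|C|+|V|+1$ points.*

*Proof.* For (1), let $h$ be the embedding. Perform the same step on the images of the nodes involved. If a node is added, put it at a corresponding position and extend $h$. Only the revelation of a link $u\to v$ involves arrows. Condition $(*)$ holds in $B$, because $g_i^B(h(v))=h(u)$ would imply $g_i^A(v)=u$.

Suppose that $g_i^{B'}(h(x))=h(z)$. If this arrow was not set by the step, then $g_i^A(x)=z\ne u$, and this arrow persists in $A'$. If it was set, then $x=u$ or $g_i^A(x)=u$, so the arrow of $x$ is also set in $A'$. Its value there is $z$: either $v$ is unattached and $z=v$, or $g_i^B(h(v))=h(z)$ and hence $g_i^A(v)=z$.

For (2), let $A$ step to $A'\sqsupseteq C$. Keep the held nodes of $A$, the node selected by the step if there is one, and the nodes in the image of $C$. Delete all other nodes and the arrows into them. The same step applies to this restriction and produces the corresponding restriction of $A'$, in which $C$ still embeds. ∎

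*Proof of Theorem 3.* We use the backward algorithm for well-structured systems [Abdulla et al. 1996; Finkel and Schnoebelen 2001]. Let $U$ be an upward-closed set given by a finite basis. By Lemma 5, its set of predecessors is upward-closed, and a basis can be computed by enumerating small configurations. Repeatedly adding predecessors stabilizes by Lemma 4. So reachability of $U$ is decidable.

Whether an outgoing statement is unsafe depends only on the control state and the labels of held nodes. The same holds for being a safe load that is neither fresh nor cached. Both properties therefore define upward-closed sets with computable bases. The first load that violates Definition 3 is preceded by a single-pass execution. By Lemma 2, reachability of the two sets answers the two questions. ∎

The keys can also be used to specify a directed acyclic graph.

**Corollary 6.** *For programs without keys, Theorem 3 remains true if the specification additionally requires one arbitrary set of fields to be acyclic.*

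*Proof.* Allow a non-nil cell of these fields to be revealed only if its target has a larger key than its owner. Lemma 5 is unaffected. Every acyclic heap has such keys, by topological sorting. Conversely, the revealed cells form no cycle, and the completion in Lemma 2 adds none. ∎

## 5 Memory Safety for Grounded Programs

The sweep in Example 2 relies on the allocation list containing every node. Such facts need lower bounds on in-degrees, for which the completion in Lemma 2 is not available. We now handle all specifications, by a different method.

**Definition 5 (Grounded).** At a given moment of an execution, a node is a *top* of a forest if a link from one of its children has been revealed and it has a parent in the initial heap, but it is not yet attached. An execution is *$c$-grounded* if every forest has at most $c$ tops at every moment. A program is $c$-grounded for $\varphi$ if all its executions on heaps satisfying $\varphi$ are.

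Programs that walk each forest downward from its roots are $0$-grounded, however they interleave these walks and follow cross pointers. This includes Example 2. A program that repeatedly climbs parent pointers, each time until it reaches a root or a node of an earlier climb, is $1$-grounded.

We consider three kinds of *shape postconditions* on the heap at the exit:

- no allocated node points to a freed node;
- a given set of fields forms a forest on the allocated nodes;
- every allocated node is reachable from given variables along given fields of allocated nodes.

**Theorem 7.** *Given a specification $\varphi$, a program $P$ without keys and a number $c$, it is decidable in Ackermannian time whether $P$ is single-pass and $c$-grounded for $\varphi$. If it is, then memory safety and shape postconditions are decidable within the same bound.*

We reduce to reachability for vector addition systems with states (VASS) in which one counter can be tested for zero. This problem is decidable [Reinhardt 2008; Bonnet 2011], in Ackermannian time [Guttenberg et al. 2025].

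### 5.1 Formal Description of the Construction

**States.** The machine has *registers*: the program variables, two auxiliary registers and $k(2c+1)$ *ghost* registers. Records get one more bit per forest, guessed at discovery, which says whether the node is a root. The control state stores:

- the program location and the cache;
- which registers are nil or equal, and the records of their nodes;
- the number of discovered nodes of each kind, up to one more than the largest constant in $\varphi$;
- the data needed for the rules of Section 5.2.

For each record, a counter holds the number of discovered nodes that have this record and are in no register. These nodes form the *pool*. One further counter holds the number of allocated pending nodes. It is the only counter tested for zero.

**Initial State.** The program is at its entry, all registers are nil and all counters are zero.

**Transitions.** Selecting a discovered node either copies a register or decrements a pool counter. A node that leaves its last register increments a pool counter. At any time, a ghost register may be cleared or given a discovered node. A run has three phases.

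1. Simulate a lazy run, with the cycle test replaced by the rules below.
2. Using the auxiliary registers, discover further nodes and reveal further cells under the same conditions. This includes the initial contents of cells that were overwritten without being loaded.
3. Clear the registers, drain the pending counter, check constraint (3), and decrement the counters of *complete* records.

A record is complete if all its cells are revealed, its in-degrees satisfy (2), and it is attached exactly in the forests in which it was guessed not to be a root. Records of nodes created by `alloc` are always complete. The machine accepts when all counters are zero. So every discovered node must end with a complete record.

### 5.2 Certifying Acyclicity

When a node returns from the pool, the machine no longer knows its ancestors. It does know that any link already revealed from this node is older than its return. We use this to exclude cycles by considering their oldest link.

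Fix a forest. A *visit* of a node is a maximal time interval during which it is in some register. A visit is *stale* if the node is already attached when the visit begins. Let $G$ be the graph on visits in which each revealed link $u\to v$ gives an edge from the current visit of $u$ to the current visit of $v$. The machine enforces three rules.

- **(R1)** No top, according to the guessed root bits, enters the pool.
- **(R2)** $G$ has no cycle.
- **(R3)** If the sink of a component of $G$ is a stale visit, that visit began before every edge of the component was revealed.

Every visit has at most one outgoing edge, so under (R2) each component is a tree with one sink.

Finite memory suffices for these rules, because only components that contain a current visit can change. The control stores the partition of the current visits into components, and which components have stale sinks. It also stores the relative order of boundedly many times, namely the oldest edge of each such component and the start of each stale sink. A new edge merges two components, and these data can be updated and checked at that moment. By (R1), the control also knows the number of tops.

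**Lemma 8 (Soundness).** *In an accepting run, resolve each selection from the pool by choosing any pooled node with the required record. Then the revealed links form no cycle.*

*Proof.* The run accepts, so the root bits are correct. Consider consecutive links $u\to v$ and $v\to w$ of a cycle. If the second is revealed after the first, then $v$ is a top in between, and by (R1) both links use the same visit of $v$. Hence, if they use different visits, $u\to v$ enters a stale visit, and $v\to w$ was revealed before that visit began. Call such a pair a *break*. By (R2), the cycle has a break.

Let $\lambda$ be the link of the cycle that was revealed first. Follow the cycle from $\lambda$ to the first break, at a node $v$. The stale visit of $v$ is the sink of the component of $\lambda$. By (R3) it began before $\lambda$ was revealed. The link from $v$ to its parent lies on the cycle and was revealed earlier still, a contradiction. ∎

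**Lemma 9 (Completeness).** *Suppose that the links of an actual forest are revealed in an order that never has more than $c$ tops. Then $2c+1$ ghost registers can be scheduled so that (R1)–(R3) hold, whatever the other registers hold.*

*Proof.* Number the revelation steps of this forest. For a non-root node $u$, let $\ell(u)$ be the step that reveals the link to its parent. Let $b(u)$ be the minimum of $\ell$ over $u$ and its descendants in the whole forest.

Use $c$ ghosts to hold the tops, which ensures (R1). Rule (R2) holds because a cycle of $G$ would give a cycle of the forest. In addition, for every link $u\to v$ such that $v$ is not a root and $\ell(v)<\ell(u)$, hold $v$ from just before step
$$a(u)=\max\{b(u),\ell(v)\}$$
until step $\ell(u)$. The node $v$ has been discovered by then.

We check (R3). Let a component have a stale visit of $v$ as its sink, and let $\lambda$ be one of its edges. The path from $\lambda$ to the sink ends with a link $u\to v$. So $\lambda$ is revealed at step $b(u)$ or later, and staleness gives $\ell(v)<\ell(u)$. If $\ell(v)\ge b(u)$, then $v$ stays in a register from step $\ell(v)$ to step $\ell(u)$, and the visit is not stale. Hence $a(u)=b(u)$, and the visit began before $\lambda$ was revealed.

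It remains to count registers. Fix a step $s$ and consider a link $u\to v$ as above with $a(u)\le s<\ell(u)$. After step $s$, the node $v$ is attached, $u$ is not, and some link below $u$ is revealed. On the path from that link up to $u$, take the last revealed link, and let $z$ be its parent end. Then $z$ is a top, and all nodes from $z$ up to $u$ are unattached.

It follows that $u$ is the first node on the upward path from $z$ whose parent is attached. Thus $z$ determines $u$, and there are at most $c$ such links. At most one further link has $\ell(u)=s$. So $c+1$ more ghosts suffice. ∎

### 5.3 The Decision Procedure

*Proof of Theorem 7.* Restrict the machine to at most $c$ tops per forest. We claim that the first phases of its accepting runs are exactly the single-pass $c$-grounded executions on heaps satisfying $\varphi$.

In an accepting run, the revealed cells define an initial heap. It satisfies (1)–(3) by the checks on records and counts, and it satisfies (4) by Lemma 8. The first phase is such an execution on this heap.

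Conversely, take such an execution and its heap. In the second phase, discover the remaining nodes and reveal the remaining cells, taking the links of each forest in order of increasing depth. Each of these links has a parent that is a root or is already attached, so no new top arises. Lemma 9 schedules the ghosts for each forest separately, and the run accepts. This proves the claim.

For memory safety, require the first phase to end before an unsafe statement. For membership, observe that one step creates at most one top. Build the machine for $c+1$, and require the first phase to end either with $c+1$ tops in some forest or before a safe load that is neither fresh nor cached.

For postconditions, guess a set $Z$ of nodes by adding one bit to each record. For each cell, also record whether its current content lies in $Z$. Update this bit at stores, and at revelations of cells that have not been overwritten. A postcondition fails exactly when some $Z$ satisfies the corresponding condition below.

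- *Dangling pointer:* all nodes of $Z$ are freed, and an allocated node points into $Z$.
- *Two parents:* $Z$ is a single allocated node, and two of the given child-pointer cells of allocated nodes point to it.
- *Cycle:* $Z$ is nonempty and allocated, and each of its nodes points into $Z$ by one of the given fields.
- *Unreachable node:* $Z$ is nonempty and allocated, and none of the given variables, and no given field of an allocated node outside $Z$, points into $Z$.

Each condition depends only on the variables at the exit and on the final records, counted up to two. The control checks it during the third phase.

In every case the machine has elementary size, which gives the bound. ∎

In particular, it is decidable whether a collector in this class, such as Example 2, leaves a dangling pointer, leaves garbage or damages the forest structure of its allocation list on some input graph.

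## 6 Hardness and Undecidability

**Theorem 10.** *Memory safety for the class of Theorem 7 is Ackermann-complete. It is hard already for $0$-grounded programs without `empty` on the two-list specification of Example 1.*

*Proof.* Reachability from zero to zero in a VASS with unit updates is Ackermann-hard [Czerwiński and Orlikowski 2021; Leroux 2021]. The program follows the control graph of the VASS, with one cursor on each list. To increment counter $p$, it advances the first cursor to a non-nil node and tags that node with $p$. To decrement $p$, it advances the second cursor to a non-nil node and assumes that its tag is $p$. In the final state, it assumes that both lists are exhausted and dereferences nil.

If this point is reached, each node other than the sentinel matches one increment with a later decrement of the same counter. The simulated run is therefore valid and ends at zero. Conversely, every valid run has such a matching, which defines the two lists. All loads are fresh and proceed downward from the sentinel. ∎

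The next result shows that the single-pass condition cannot be relaxed to two loads, and that the features of Theorems 3 and 7 cannot be combined.

**Theorem 11.** *Memory safety of $0$-grounded programs is undecidable in each of the following cases:*

1. *each cell is loaded at most twice, the specification is open, and neither keys nor `empty` are used;*
2. *the program is single-pass and uses keys, and the specification is arbitrary;*
3. *the program is single-pass and uses keys and `empty`, and the specification is open.*

*Proof.* Emptiness is undecidable for one-way finite automata with two heads [Rosenberg 1966]. We may assume that both heads reach the end of the word before acceptance. We store letters in tags, start the cursors at nodes of a root kind, and dereference nil on acceptance.

For (1), move two cursors along one list.

For (2), move one cursor along each list of Example 1, and let each cursor assume that its keys strictly increase. The lists contain the same nodes, so they must then be the same sequence. Both cursors thus read the same word, and every word can occur.

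For (3), do the same on two lists that may, but need not, share nodes. The first cursor to reach a node makes its tag pending, and the second makes it non-pending. Both preserve the letter. Assuming `empty` at the end forces the lists to contain the same nodes. ∎

## 7 Related Work

Our starting point is the work of Mathur et al. [2020], which builds on coherent uninterpreted programs [Mathur et al. 2019]. Cached loads are the counterpart of their memoizing condition. Their procedure for forests runs in polynomial space and supports uninterpreted functions on data, which we do not treat. They ask about heaps beyond forests and about verifying that the output is again a forest. Theorems 3 and 7 address the first question, and Theorem 7 the second, for our classes of programs.

Alur and Černý [2011] decide properties of single-pass list programs. Iosif et al. [2013] decide entailment for inductive heap predicates by bounding tree-width. Faella and Parlato [2025] reduce the verification of tree-manipulating programs to constrained Horn clauses. Lee et al. [2011] analyze overlaid structures by abstraction. Abdulla et al. [2008] apply well-quasi-orders to heaps, but they over-approximate the transition relation, whereas ours is exact.

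Choosing the heap during execution is the lazy initialization of Khurshid et al. [2003]. Counting objects by their finite state is standard, for example in the reduction of data automata to VASS [Bojańczyk et al. 2011]. Nets whose tokens carry ordered data have decidable coverability [Lazić et al. 2008]. Without arrows, Lemma 4 is the consequence of Higman's lemma [1952] used for those nets. Our addition is the arrows, which account for the forests. Rule (R3) is similar in spirit to the elder rule for merging components in persistent homology [Edelsbrunner and Harer 2010].

Overlaid structures have also been studied in two-variable logic. Finite satisfiability is decidable with counting and two forests of ranked trees [Charatonik and Witkowski 2016a], and with arbitrarily many successor relations [Jeż et al. 2026]. Variants with a linear order reduce to VASS reachability [Charatonik and Witkowski 2016b; Zeume and Harwath 2016]. The matching of increments with decrements in Theorem 10 follows the hardness proofs in that literature. In our setting, the order of execution interacts with any number of forests.

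## 8 Conclusions and Future Work

Sharing and cycles do not by themselves prevent exact verification of single-pass programs. We have decided memory safety on open specifications for programs with ordered keys and no emptiness test. We have also decided memory safety and shape postconditions on all our specifications for grounded programs without keys.

We do not know whether groundedness can be dropped from Theorem 7. We have not determined the complexity of Theorem 3, and we do not treat recursion or cells that are reloaded after their content has been dropped. Finally, we have not implemented the procedures. Although their worst-case cost is high, the backward search of Section 4 stores only minimal diagrams, and it would be useful to learn how large these become on real programs.
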